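\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\hs}[1]{\|#1\|_{\mathrm{HS}}}
\newcommand{\tn}[1]{\|#1\|_{1}}
\newcommand{\locc}[1]{\|#1\|_{\mathrm{LOCC}}}
\newcommand{\sep}[1]{\|#1\|_{\mathrm{SEP}}}
\newcommand{\KL}{\mathrm{KL}}

\title{Three Is the Exact Base for Single-Qubit\\ Estimation and Discrimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that measuring each qubit of an $N$-qubit state in a Haar-random basis gives, for every observable of norm at most one, an unbiased estimator with variance at most $3^N$. The previous bound was $4^N$, and no fixed separable measurement beats $3^N$ in the worst case. The underlying inequality determines, for small error $\eps$ and up to factors polynomial in $N$, the worst-case number of copies needed to choose among $M$ states with single-qubit measurements. This number grows from $3^N/\eps^2$ for two states to $10^N/\eps^2$ for full tomography. Pauli measurements are near-optimal for tomography but cannot attain base three: some pairs of states require $\Omega(3.0006^N/\eps^2)$ copies, even adaptively. Finally, we show that the optimal data hiding ratio of $N$ qubits against LOCC is $3^{N/2}$, up to a factor $O(\sqrt{N\log N})$.
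\end{abstract}

\section{Introduction}

Most experiments study an unknown quantum state one qubit at a time. They prepare $n$ copies of an $N$-qubit state $\rho$, of dimension $d=2^N$, measure each qubit separately, and process the outcomes classically.

For full tomography, the cost of this restriction is understood. Learning $\rho$ to trace distance $\eps$ takes $\Theta(4^N/\eps^2)$ copies with entangled measurements~\cite{HHJ,OW} and $\Theta(8^N/\eps^2)$ with single-copy measurements~\cite{KRT,CHL}. Pauli measurements need only $O(10^N/\eps^2)$ copies~\cite{Yu,dGK,ADLYa}. Acharya, Dharmavarapu, Liu and Yu~\cite{ADLYb} proved that every adaptive single-qubit scheme needs $\Omega(10^N/(\sqrt N\eps^2))$.

Their proof rests on a property of the maximally mixed state. Around that state, single-qubit measurements extract only a $3^{-w}$ fraction of the information in a typical perturbation of Pauli weight $w$. This leaves open whether other states are worse. The issue already arises for a single observable of norm one. The classical shadows of Huang, Kueng and Preskill~\cite{HKP} estimate it with variance $4^N$, while the known obstruction is $3^N$.
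\begin{center}
Is $\mathbf{3^N}$ the largest loss that single-qubit measurements suffer, at any state?
\end{center}

The hard states of~\cite{ADLYb} also have only about $d^{1.9}$ free parameters out of $d^2$. So the cost of learning a family of states is not proportional to its number of parameters, and we can ask for the correct dependence.
\begin{center}
How does the complexity grow \textbf{from two states to all states},\\ and do Pauli measurements stay optimal along the way?
\end{center}

\subsection{Our results}

The \emph{Haar scheme} measures every qubit of every copy in an independent, uniformly random basis. It is nonadaptive and does not depend on the task. Our lower bounds allow any \emph{separable} measurement of each copy. This includes single-qubit measurements whose bases depend on earlier outcomes from the same copy. No scheme in this paper measures several copies jointly.

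\begin{theorem}\label{thm:var}
For every Hermitian $O$ on $N$ qubits there is a function $f_O$ of one outcome of the Haar scheme such that, for every state $\rho$,
\[
\E_\rho[f_O]=\Tr[O\rho],\qquad \E_\rho[f_O^2]\le 3^N\,\frac{\Tr[O^2]}{d}\le 3^N\op{O}^2 .
\]
Conversely, for every separable measurement there is a Pauli observable all of whose unbiased estimators have variance at least $3^N$ at the maximally mixed state.
\end{theorem}

\begin{corollary}\label{cor:shadow}
Let $0<\eps\le1$ and $0<\delta\le1/2$. With probability $1-\delta$, the Haar scheme estimates any $M$ observables of norm at most one, each acting on at most $k$ qubits, to error $\eps$ from $O(3^k\log(M/\delta)/\eps^2)$ copies. In particular, it distinguishes any two states at trace distance $\eps$ from $O(3^N\log(1/\delta)/\eps^2)$ copies.
\end{corollary}

For the second question, consider \emph{selection}. Given states $\sigma_1,\dots,\sigma_M$, we must output $j$ with $\tn{\rho-\sigma_j}\le3\min_i\tn{\rho-\sigma_i}+\eps$, with probability $0.9$. Let $\ell_w=\binom Nw3^w$ be the number of Pauli observables of weight $w$, and define
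\[
\Psi_N(h)=\max_{0\le w\le N}\ 3^w\min\{h,\ell_w\}.
\]

\begin{theorem}\label{thm:law}
For $M\ge2$ and $0<\eps\le1$, the Haar scheme solves selection for every list of $M$ states with
\[
n=O\!\left(\frac{N\,\Psi_N(\ln M)}{\eps^2}\right)
\]
copies. Conversely, there are constants $N_0,\eps_0$ such that for $N\ge N_0$, $\eps\le\eps_0$ and every $M\ge2$, some list requires $\Omega\big(\Psi_N(\ln M)/(\eps^2N\log N)\big)$ copies for every adaptive separable scheme, even when $\rho$ is in the list.
\end{theorem}

The function $\Psi_N(h)$ equals $3^Nh$ for $h\le3^N$. It reaches $10^{N-o(N)}$ only when $h\ge d^{\,1.895-o(1)}$. So the size of the hard family in~\cite{ADLYb} is optimal in the exponent.

Three also governs the dependence on the confidence level and on the number of marginals.

\begin{theorem}\label{thm:marg}
Let $1\le k\le N$, $0<\eps\le1$ and $0<\delta\le0.01$. With probability $1-\delta$, the Haar scheme learns all $k$-qubit marginals of $\rho$ to trace distance $\eps$ from
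\[
n=O\!\left(\frac{10^k+3^k\log\binom Nk+3^k\log(1/\delta)}{\eps^2}\right)
\]
copies. For $\eps\le1/6$, the third term is necessary for all adaptive separable schemes, and the second is necessary for all nonadaptive separable schemes.
\end{theorem}

For small $\eps$, the first term is necessary for single-qubit schemes up to a factor $\sqrt k$, by~\cite{ADLYb}. The bound in~\cite{Yu} is the product $O(10^k\log(\binom Nk/\delta)/\eps^2)$.

These results need bases other than $X$, $Y$ and $Z$.

\begin{theorem}\label{thm:pauli}
For $N\ge3$ and $0<\eps\le1$ there are two $N$-qubit states at trace distance $\eps$ such that every adaptive Pauli scheme distinguishing them with error probability $\delta\le0.1$ uses $\Omega(3.0006^N\log(1/\delta)/\eps^2)$ copies.
\end{theorem}

The gap in the base is small and matters only for very large $N$. It shows that the near-optimality of Pauli measurements does not extend from tomography to discrimination.

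Our last result concerns a single copy. For Hermitian $\Delta$, let $\locc{\Delta}$ and $\sep{\Delta}$ be the suprema of $\sum_x|\Tr[M_x\Delta]|$ over LOCC and over separable POVMs $\{M_x\}$. The \emph{data hiding ratio} is the largest value of $\tn{\Delta}/\locc{\Delta}$.

\begin{theorem}\label{thm:hide}
For $N$ parties of arbitrary finite dimensions and every Hermitian $\Delta$,
\[
\locc{\Delta}\ge(2/3)^{(N-1)/2}\hs{\Delta},
\]
and one-way communication suffices. For $N$ qubits, $\tn{\Delta}\le\sqrt2\cdot3^{(N-1)/2}\locc{\Delta}$. For $N\ge N_0$, both bounds are tight up to a factor $O(\sqrt{N\log N})$, even for separable measurements. The first is tight in this sense for all local dimensions at least two.
\end{theorem}

We bound only the number of copies and make no claim about running time. We do not close the polynomial gaps in Theorems~\ref{thm:law} and~\ref{thm:hide}.

\subsection{Our techniques}

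\paragraph{Three and ten are norms of one matrix.}
For each full-rank reference state we construct an unbiased estimator of all $4^N$ Pauli expectations. Its second-moment matrix $\Sigma$ at the reference satisfies
\begin{center}
\fbox{$\Tr[\Sigma^s]\le(1+3^{s+1})^N$ for every $s\ge1$.}
\end{center}
Equality holds at the maximally mixed state. The case $s=1$ gives ten and the limit $s\to\infty$ gives three. The values in between give $\Psi_N$.

\paragraph{Conditioning on outcomes.}
The qubits of $\rho$ may be entangled, but the outcomes are classical. Given the earlier outcomes, the next one is distributed as a measurement of a single qubit. Hence a one-qubit inequality that holds at \emph{every} state extends to $N$ qubits. We prove such an inequality, and then remove the need to know the reference state.

\subsection{Related works}

The $4^k$ variance bound for $k$-local observables is from~\cite{HKP}, which also proves $3^k$ for Pauli observables and a lower bound $\Omega(3^k\log M/\eps^2)$ for fixed local measurements. Corollary~\ref{cor:shadow} closes this gap. State-dependent estimators for overcomplete measurements are well known~\cite{DP,ILP}, and~\cite{CGZ} studies shadow tomography through Fisher information. What is new here is a bound that holds uniformly over all states. Our induction uses a trace inequality of King~\cite{King}.

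Overlapping tomography was introduced in~\cite{CW}. Other recent work on Pauli measurements treats pure states~\cite{GGH} and mixedness testing~\cite{ADLYc}.

Dimension-free lower bounds on local norms begin with~\cite{MWW}. For $N$ parties, Lancien and Winter~\cite{LW} give the constants $18^{-N/2}$ for local measurements and $2^{1-N/2}$ for separable ones. Theorem~\ref{thm:hide} improves both and identifies the optimal base for LOCC and for separable measurements. The bipartite hiding ratio was studied in~\cite{LPW} and determined in~\cite{Li}, and multipartite Werner states are treated in~\cite{ABL}. Our party-by-party induction is in the spirit of the work of Gurvits and Barnum on separable balls~\cite{GB}. Random sums with small expectation on all product states appear in~\cite{AS}.

\paragraph{Organization.}
Section~\ref{sec:why} explains the base three and the obstacle to attaining it. Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:key} proves the main inequality. Sections~\ref{sec:three} and~\ref{sec:ten} derive the upper bounds, and Section~\ref{sec:hard} constructs the hard cases. Section~\ref{sec:hide} treats data hiding.

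\section{Why three?}\label{sec:why}

\subsection{Review of the standard estimator}
A Haar-random measurement of one qubit returns a unit vector $u\in\R^3$. The standard estimator of $(\Tr\rho,\Tr X\rho,\Tr Y\rho,\Tr Z\rho)$ is $(1,3u)$. For $N$ qubits one takes tensor products. At the maximally mixed state its second-moment matrix is $\mathrm{diag}(1,3,3,3)^{\otimes N}$. The trace of this matrix is $10^N$, which controls tomography. Its largest eigenvalue is $3^N$, which controls a single observable.

\subsection{Where is the difficulty?}
The trace is $10^N$ at every state, because $|(1,3u)|^2=10$. The largest eigenvalue is not constant. For $O=((\sqrt2-1)I+Z)^{\otimes N}$ and $\rho=|0\rangle\langle0|^{\otimes N}$, the standard estimator has second moment $(2+\sqrt2)^N\Tr[O^2]/d$. So Theorem~\ref{thm:var} needs a different estimator.

It also needs a different measurement. The second moment of the standard estimator involves only moments of $u$ up to order three, and these agree for Haar and Pauli bases. Our proof uses higher moments. Near the maximally mixed state it requires $\E(v\cdot u)^4\ge1/6$ for every unit vector $v$. The sphere gives $1/5$, but the six Pauli directions give only $1/9$ when $v=(1,1,1)/\sqrt3$. Section~\ref{sec:pauli} turns this deficit into a lower bound.

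\section{Preliminaries}\label{sec:prelim}

\subsection{States and Pauli coordinates}
As in~\cite{ADLYb}, the trace distance is $\tn{\rho-\sigma}$. The index $P$ ranges over $\{I,X,Y,Z\}^{\otimes N}$. For Hermitian $A$ put $x(A)=(\Tr[PA])_P$, so that
\begin{equation}\label{eq:norms}
|x(A)|^2=d\,\hs{A}^2\ge\tn{A}^2 .
\end{equation}
If $O=\sum_Po_PP$, then $\Tr[OA]=\langle o,x(A)\rangle$ and $|o|^2=\Tr[O^2]/d\le\op{O}^2$.

For $u=(u_1,\dots,u_N)\in(S^2)^N$, let $\psi_u$ be the pure product state with Bloch vectors $u_i$. Put $\tilde u=x(\psi_u)=\bigotimes_i(1,u_i)$, with coordinates $u^P=\Tr[P\psi_u]$. For every set $S$ of qubits,
\begin{equation}\label{eq:support}
\sum_{P:\ \mathrm{supp}(P)=S}(u^P)^2=1 .
\end{equation}
Define $Q_A(u)=d\Tr[A\psi_u]=\langle\tilde u,x(A)\rangle$. This function is \emph{multi-affine}, meaning affine in each $u_i$.

A multi-affine function bounded by $B$ on $(S^2)^N$ changes by at most $B\sum_i|u_i-u_i'|$ between $u$ and $u'$. This holds because $\max_{u\in S^2}|a+b\cdot u|=|a|+|b|$. A \emph{$\gamma$-net} is a subset of $(S^2)^N$ that approximates every point to within $\gamma$ in each coordinate. There is one of size at most $(1+2/\gamma)^{3N}$.

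\subsection{Measurements}
The outcome of the Haar scheme has density $Q_\rho$ with respect to the uniform probability measure $du$.

A POVM is \emph{separable} if its elements are nonnegative combinations of the $\psi_u$. Refining it can only help the learner. So we may take its elements to be $d\,m_x\psi_{u_x}$, where $m_x\ge0$ and $\sum_xm_x\psi_{u_x}=I/d$. Outcome $x$ then has probability $m_xQ_\rho(u_x)$. Continuous outcomes are handled by replacing sums with integrals.

An \emph{adaptive} scheme chooses the POVM for each copy from the earlier outcomes. A \emph{Pauli scheme} measures each qubit in the eigenbasis of $X$, $Y$ or $Z$. We allow it to choose both the next qubit and its basis adaptively.

\subsection{Tools}

\begin{theorem}[Lugosi and Mendelson~\cite{LM}]\label{thm:LM}
There is a universal $C$ such that, from $n\ge C\ln(2/\delta)$ independent samples of a random vector with covariance $S$, its mean can be estimated with probability $1-\delta$ to Euclidean error $C\sqrt{(\Tr S+\op{S}\ln(2/\delta))/n}$. The estimator does not need to know $S$.
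\end{theorem}

\begin{theorem}[{\cite[Section 5]{ADLYb}}]\label{thm:ADLY}
There is a universal $C_0$ with the following property. For any $\ell\ge d^{3/2}$ distinct nonidentity Pauli observables and uniform signs $z_P$, we have $\op{\ell^{-1/2}\sum_Pz_PP}\le C_0$ with probability $1-o(1)$ as $N\to\infty$.
\end{theorem}

We also use three standard facts~\cite{Tsy}. First, by the chain rule, the KL divergence between the transcripts of an adaptive scheme under two states is at most $n$ times the largest $\chi^2$ divergence produced by one allowed measurement. Second, distinguishing two distributions with both error probabilities at most $\delta$ requires $\KL\ge\ln(1/(4\delta))$. Third, by Fano's inequality, identifying a uniform index among $M\ge2$ with probability $0.9$ requires mutual information at least $0.4\ln M$.

\section{A new estimator: the key inequality}\label{sec:key}

For $r\in\R^3$ with $|r|<1$, and with $\tilde u=(1,u)$, define
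\[
F_r=\int_{S^2}\frac{\tilde u\tilde u^{T}}{1+r\cdot u}\,du,\qquad g_r(u)=\frac{F_r^{-1}\tilde u}{1+r\cdot u}.
\]
Directly from the definitions,
\begin{equation}\label{eq:g}
\int g_r\tilde u^T\,du=I,\qquad\int g_rg_r^T\,(1+r\cdot u)\,du=F_r^{-1}.
\end{equation}

\begin{lemma}\label{lem:one}
We have $\op{F_r^{-1}}\le3$ and $\Tr F_r^{-1}\le10$. Hence $\Tr F_r^{-s}\le1+3^{s+1}$ for all $s\ge1$.
\end{lemma}

\begin{proof}
Rotate so that the vector is $(0,0,r)$ with $0\le r<1$, and write $u=(y_1,y_2,t)$. Then $t$ is uniform on $[-1,1]$. The first claim is
\[
\int\frac{(a+c_1y_1+c_2y_2+bt)^2}{1+rt}\,du\ge\frac{a^2+c_1^2+c_2^2+b^2}{3}.
\]
Cross terms involving $y_1$ or $y_2$ vanish by symmetry. Averaging over $t\mapsto-t$ gives
\[
\int\frac{y_j^2}{1+rt}\,du=\int\frac{y_j^2}{1-r^2t^2}\,du\ge\frac13 .
\]
For the remaining terms, write $a+bt=a(1+rt)+(b-ar)t$. Then
\[
\int\frac{(a+bt)^2}{1+rt}\,du=a^2+\kappa(b-ar)^2,\qquad\kappa=\int\frac{t^2}{1-r^2t^2}\,du=\sum_{j\ge0}\frac{r^{2j}}{2j+3}.
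\]
Since $2j+3\le3\cdot2^j$, we have $\kappa\ge1/(3-\frac32r^2)$. By Cauchy--Schwarz,
\[
b^2=\big((b-ar)+ar\big)^2\le\Big(\kappa(b-ar)^2+\tfrac23a^2\Big)\Big(\tfrac1\kappa+\tfrac32r^2\Big)\le3\kappa(b-ar)^2+2a^2 .
\]
This rearranges to $a^2+\kappa(b-ar)^2\ge(a^2+b^2)/3$, which proves the first claim.

Next let $g(u)=(1,3u)$, which also satisfies $\int g\tilde u^Tdu=I$. Then
\[
\int(g-g_r)g_r^T\,(1+r\cdot u)\,du=\int(g-g_r)\tilde u^TF_r^{-1}\,du=0 .
\]
By Pythagoras, $\Tr F_r^{-1}\le\int|g|^2(1+r\cdot u)\,du=10$.

Thus $F_r^{-1}$ has four eigenvalues in $[0,3]$ with sum at most $10$. They are weakly majorized by $(3,3,3,1)$, which gives the last claim.
\end{proof}

\begin{lemma}[King~\cite{King}]\label{lem:king}
For positive semidefinite matrices $A_j,B_j$ and $s\ge1$,
\[
\Tr\Big(\sum_jA_j\otimes B_j\Big)^s\le\Tr\Big(\sum_jA_j\Big)^s\cdot\max_j\Tr B_j^s .
\]
\end{lemma}

\begin{proof}
Let $R$ be the block row $(A_1^{1/2},A_2^{1/2},\dots)$ and let $B=\bigoplus_jI\otimes B_j$. The sum on the left is $(R\otimes I)B(R^\dagger\otimes I)$. It has the same nonzero spectrum as $B^{1/2}(R^\dagger R\otimes I)B^{1/2}$. By the Lieb--Thirring inequality $\Tr(B^{1/2}CB^{1/2})^s\le\Tr[B^sC^s]$, the left side is at most
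\[
\sum_j\Tr\big[((R^\dagger R)^s)_{jj}\big]\Tr B_j^s\le\Tr(R^\dagger R)^s\max_j\Tr B_j^s .
\]
Finally, $\Tr(R^\dagger R)^s=\Tr(RR^\dagger)^s$ and $RR^\dagger=\sum_jA_j$.
\end{proof}

\begin{proposition}\label{prop:key}
For every full-rank state $\tau$ there is a continuous $f^\tau:(S^2)^N\to\R^{4^N}$ with $\E_\rho[f^\tau]=x(\rho)$ for every state $\rho$, such that $\Sigma_\tau=\E_\tau[f^\tau(f^\tau)^T]$ satisfies
\[
\Tr\Sigma_\tau^s\le(1+3^{s+1})^N\quad\text{for all }s\ge1 .
\]
In particular, $\Tr\Sigma_\tau\le10^N$ and $\op{\Sigma_\tau}\le3^N$.
\end{proposition}

\begin{proof}
We argue by induction on $N$, for every strictly positive multi-affine probability density $p$. We construct $f^p$, continuous in both $u$ and $p$, such that $\int f^p\tilde u^Tdu=I$ and $\Sigma_p=\int f^p(f^p)^Tp\,du$ obeys the bound. The proposition is the case $p=Q_\tau$, because $Q_\rho=\tilde u^Tx(\rho)$. For $N=0$ take $f^p=1$.

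The marginal density of $u_1$ is $1+r\cdot u_1$ for some $|r|<1$. For each $u_1$, the conditional density $p(\cdot\,|\,u_1)$ is again strictly positive and multi-affine. Define
\[
f^p(u)=g_r(u_1)\otimes f^{p(\cdot|u_1)}(u_2,\dots,u_N).
\]
Integrating first over $u_2,\dots,u_N$ and then over $u_1$, the induction hypothesis and~\eqref{eq:g} give $\int f^p\tilde u^Tdu=I$. Moreover,
\[
\Sigma_p=\int(1+r\cdot u_1)\,g_r(u_1)g_r(u_1)^T\otimes\Sigma_{p(\cdot|u_1)}\,du_1 .
\]
Apply Lemma~\ref{lem:king} to Riemann sums of this integral. With~\eqref{eq:g} and Lemma~\ref{lem:one}, this gives
\[
\Tr\Sigma_p^s\le\Tr F_r^{-s}\cdot(1+3^{s+1})^{N-1}\le(1+3^{s+1})^N .
\]
The operator norm bound follows by letting $s\to\infty$.
\end{proof}

\section{It is three!}\label{sec:three}

The estimator $f^\tau$ is unbiased at every state, but we control its variance only at $\tau$. For one observable, the minimax theorem removes this dependence.

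\begin{proof}[Proof of Theorem~\ref{thm:var}]
Let $\mathcal F$ be the set of real $f\in L^2(du)$ with $\int fQ_\rho\,du=\Tr[O\rho]$ for all states $\rho$. It is closed and affine. The function $J(f,\rho)=\int f^2Q_\rho\,du$ is convex and continuous in $f$, and affine and continuous in $\rho$.

Fix $\rho$ and put $\tau=(1-t)\rho+tI/d$ with $0<t<1$. Then $f=\langle o,f^\tau\rangle$ lies in $\mathcal F$. Since $Q_\rho\le Q_\tau/(1-t)$, Proposition~\ref{prop:key} gives $J(f,\rho)\le3^N|o|^2/(1-t)$. Let $t\to0$. The set of states is compact and convex, so Sion's theorem~\cite{Sion} yields
\[
\inf_{f\in\mathcal F}\max_\rho J(f,\rho)=\sup_\rho\inf_{f\in\mathcal F}J(f,\rho)\le3^N|o|^2 .
\]
A minimizing sequence is bounded in $L^2$, because $J(f,I/d)=\int f^2du$. The function $\max_\rho J(\cdot,\rho)$ is weakly lower semicontinuous. So the infimum is attained, and we let $f_O$ be a minimizer.

For the converse, \eqref{eq:support} shows that some $P$ of weight $N$ has $\sum_xm_x(u_x^P)^2\le3^{-N}$. Let $f$ be unbiased for $P$. Evaluating at $I/d$ and at $(I+P)/d$ gives $\sum_xm_xf(x)=0$ and $\sum_xm_xf(x)u_x^P=1$. By Cauchy--Schwarz, $\sum_xm_xf(x)^2\ge3^N$.
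\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:shadow}]
The outcomes on any $k$ qubits are the outcomes of the Haar scheme on that marginal. Apply Theorem~\ref{thm:var} there, and use Theorem~\ref{thm:LM} in dimension one with failure probability $\delta/M$. To distinguish $\rho$ from $\sigma$, estimate $\mathrm{sign}(\rho-\sigma)$ to error $\eps/3$.
\end{proof}

Selection reduces to estimating $M^2$ observables, by the rule of Yatracos~\cite{Yat}. Let $O_{ik}=\mathrm{sign}(\sigma_i-\sigma_k)$, and let $\hat\mu_{ik}$ estimate $\Tr[O_{ik}\rho]$ to error $\eps/2$. Output the $j$ that minimizes $D(j)=\max_{i,k}|\Tr[O_{ik}\sigma_j]-\hat\mu_{ik}|$. If $\sigma_*$ is closest to $\rho$, then
\[
\tn{\sigma_j-\sigma_*}\le D(j)+D(*)\le2D(*)\le2\tn{\rho-\sigma_*}+\eps .
\]
The triangle inequality gives the selection guarantee.

One consequence is that the $10^N$ lower bound requires entangled states, unless $\eps$ is exponentially small.

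\begin{corollary}
For $0<\eps\le1$, the Haar scheme learns any fully separable state to trace distance $\eps$, with probability $0.9$, from $O(6^NN\log(2N/\eps)/\eps^4)$ copies.
\end{corollary}

\begin{proof}
Write $\rho=\E\,\psi_u$. The average of $m=\lceil d/\eps^2\rceil$ samples has expected squared Hilbert--Schmidt error at most $1/m$. By~\eqref{eq:norms}, some such average is within $\eps$ of $\rho$ in trace distance. Rounding to an $(\eps/N)$-net costs another $\eps$. This gives a list with $\ln M=O(mN\log(2N/\eps))$. Apply selection with Corollary~\ref{cor:shadow}, and rescale $\eps$.
\end{proof}

\section{From three to ten}\label{sec:ten}

With many observables we need the whole spectrum of $\Sigma_\tau$, so we keep the linear estimators $f^\tau$. A small set of references is enough.

\subsection{Few reference states suffice}
Say that $\tau$ \emph{covers} $\rho$ if $Q_\rho\le10\,Q_\tau$ everywhere. In that case
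\begin{equation}\label{eq:cover}
\E_\rho[f^\tau(f^\tau)^T]\preceq10\,\Sigma_\tau .
\end{equation}

\begin{lemma}\label{lem:net}
There is a set $\mathcal R$ of full-rank states with $\ln|\mathcal R|=O(N^3d)$ such that any two states have a common cover in $\mathcal R$.
\end{lemma}

\begin{proof}
It suffices to find, for each $\rho$, some $\tau\in\mathcal R$ with $Q_\rho\le5Q_\tau$. We then apply this to the average of the two states.

Let $U$ be a $1/(8Nd)$-net, so that $\ln|U|=O(N^2)$. For $A\succeq0$ we have $0\le Q_A\le d\Tr A$. Hence moving $u$ to the net changes $Q_A$ by at most $\Tr[A]/8$.

Let $B$ be a $d\times m$ matrix whose columns are independent complex Gaussians with covariance $\rho/m$, and let $A=BB^\dagger$. For fixed $u$, the value $Q_A(u)$ is $Q_\rho(u)$ times the average of $m$ independent standard exponentials. So $\Pr[Q_A(u)<Q_\rho(u)/2]\le e^{-m/8}$. Also $\Pr[\Tr A>2]\le1/2$ by Markov's inequality. For a suitable $m=O(N^2)$, some $B$ therefore has $\hs{B}^2\le2$ and $Q_\rho\le2Q_A$ on $U$. It follows that $Q_\rho\le2Q_A+5/8$ everywhere.

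Round $B$ to a point $B'$ of a fixed $1/(16d)$-net of the Hilbert--Schmidt ball of radius $\sqrt2$. This net has log-size $O(dm\log d)=O(N^3d)$. With $A'=B'B'^\dagger$ we have $|Q_A-Q_{A'}|\le d\tn{A-A'}\le\sqrt2/8$. Hence
\[
Q_\rho\le2Q_{A'}+1=Q_{2A'+I/d}.
\]
The matrix $2A'+I/d$ has full rank and trace at most $5$. Let $\mathcal R$ consist of the normalizations of all these matrices.
\end{proof}

We use the lemma through the following \emph{consistency rule}. Suppose we want a linear function $L(\rho)$ in some norm. Suppose also that we have estimates $\hat y_\tau$ for $\tau\in\mathcal R$, with $\|\hat y_\tau-L(\rho)\|\le\eta$ whenever $\tau$ covers $\rho$. Output any state $\sigma$ such that $\|\hat y_\tau-L(\sigma)\|\le\eta$ whenever $\tau$ covers $\sigma$. The true state qualifies, so such a $\sigma$ exists. Since $\rho$ and $\sigma$ have a common cover, $\|L(\sigma)-L(\rho)\|\le2\eta$.

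\subsection{Putting the upper bounds together}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:marg}]
First let $k=N$. For each $\tau\in\mathcal R$, apply Theorem~\ref{thm:LM} to the values of $f^\tau$ on the same $n$ outcomes, with failure probability $\delta/|\mathcal R|$. By~\eqref{eq:cover} and Proposition~\ref{prop:key}, with probability $1-\delta$ every cover of $\rho$ estimates $x(\rho)$ to error
\[
\eta=O\Big(\sqrt{\big(10^N+3^NN^3d+3^N\ln(1/\delta)\big)/n}\Big).
\]
The middle term is $N^36^N=O(10^N)$. The consistency rule and~\eqref{eq:norms} give trace distance at most $2\eta$. For general $k$, apply this to each marginal with failure probability $\delta/\binom Nk$.
\end{proof}

Put $w_0=\lceil0.9N\rceil$. The numbers $3^w\ell_w$ sum to $10^N$ and are proportional to the $\mathrm{Bin}(N,0.9)$ probabilities. They are largest at $w=\lfloor0.9(N+1)\rfloor=w_0$.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:law}]
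Write $h=\ln M$ and $\Psi=\Psi_N(h)$. Since $\Psi_N(2h)\le2\Psi_N(h)$, it suffices to estimate $M$ observables with coefficient vectors $|o_j|\le1$.

If $h<3^N$, then $\Psi=3^Nh$ and Corollary~\ref{cor:shadow} applies. Otherwise $\Psi\ge9^N$. Let $w$ be the least integer in $[w_0,N]$ with $\ell_w\le h$. It exists because $\ell_N=3^N$, and it satisfies $3^w\ell_w\le\Psi$. If $w=w_0$, then $10^N\le(N+1)\Psi$ and full tomography suffices. So assume $w>w_0$, and put $\lambda=3^w$. Since $\ell_{w-1}>h$, we have $\lambda h\le3\Psi$.

Let $\Pi_\tau$ project onto the eigenvectors of $\Sigma_\tau$ with eigenvalue greater than $\lambda$. We claim that
\begin{equation}\label{eq:tail}
\Tr[\Pi_\tau\Sigma_\tau]\le(N+1)\Psi .
\end{equation}
If $w=N$, then $\Pi_\tau=0$. Otherwise choose $s$ with $3^{s+1}/(1+3^{s+1})=w/N$. Then $s\ge1$ because $w/N\ge0.9$. The terms of $(1+3^{s+1})^N=\sum_v\ell_v3^{sv}$ are proportional to the $\mathrm{Bin}(N,w/N)$ probabilities, so the largest has $v=w$. Proposition~\ref{prop:key} gives
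\[
\Tr[\Pi_\tau\Sigma_\tau]\le\lambda^{1-s}\Tr\Sigma_\tau^s\le(N+1)\ell_w\lambda\le(N+1)\Psi .
\]

For each $\tau$ we split $x(\rho)$ into two parts and apply Theorem~\ref{thm:LM} to each.
\begin{itemize}
\item Estimate the whole vector $\Pi_\tau x(\rho)$ from $\Pi_\tau f^\tau$, with failure probability $1/(20|\mathcal R|)$.
\item Estimate each scalar $\langle o_j,(I-\Pi_\tau)x(\rho)\rangle$ from $\langle o_j,(I-\Pi_\tau)f^\tau\rangle$, with failure probability $1/(20M|\mathcal R|)$. If $\tau$ covers $\rho$, its variance is at most $10\lambda$.
\end{itemize}
Add the two parts. By~\eqref{eq:cover} and~\eqref{eq:tail}, with probability $0.9$ every cover of $\rho$ estimates every $\langle o_j,x(\rho)\rangle$ to error
\[
O\Big(\sqrt{\big(N\Psi+3^NN^3d+\lambda h\big)/n}\Big)=O\big(\sqrt{N\Psi/n}\big).
\]
The consistency rule in the maximum norm finishes the proof.
\end{proof}

\section{The hard cases}\label{sec:hard}

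\subsection{Separable measurements}
We use the high-weight construction of~\cite{ADLYb}, one weight at a time. For signs $z\in\{\pm1\}^{\ell_w}$, let $H_z=\ell_w^{-1/2}\sum_Pz_PP$, where $P$ ranges over the Pauli observables of weight $w$.

\begin{lemma}\label{lem:good}
For $N\ge N_0$ and $w\ge w_0$, at least half of all $z$ satisfy
\[
\op{H_z}\le C_0,\qquad\max_u|\Tr[H_z\psi_u]|\le\eta_w:=C_1\sqrt{N\ln N}\;3^{-w/2},
\]
where $C_1$ is universal.
\end{lemma}

\begin{proof}
Since $\binom Nw\ge10^{N-w}$ for $w\ge0.9N$, we have $\ell_w\ge3^N\ge d^{3/2}$. So Theorem~\ref{thm:ADLY} gives the first bound with probability at least $3/4$.

By~\eqref{eq:support}, $\Tr[H_z\psi_u]$ is a sum of random signs with variance $3^{-w}$. Its maximum over all $u$ is at most twice its maximum over a $1/(2N)$-net. That net has log-size $O(N\log N)$. Hoeffding's inequality and a union bound give the second bound with probability at least $3/4$.
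\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:law}]
The maximum defining $\Psi_N$ is attained at some $w\ge w_0$, because $3^w\ell_w$ is largest at $w_0$. Fix this $w$.

A Hamming ball of radius $\ell_w/4$ contains at most an $e^{-\ell_w/8}$ fraction of the cube. So we can greedily choose $M'$ vectors that satisfy Lemma~\ref{lem:good} and have pairwise distance at least $\ell_w/4$, where $2\le M'\le M$ and $\ln M'\ge\min\{\ln M,\ell_w/9\}$. For two of them,
\[
\tn{H_z-H_{z'}}\ge\frac{\hs{H_z-H_{z'}}^2}{\op{H_z-H_{z'}}}\ge\frac{d}{2C_0}.
\]
For $\eps\le1/(6C_0^2)$, the matrices $\sigma_z=(I+6C_0\eps H_z)/d$ are therefore states at pairwise distance at least $3\eps$. Pad the list with repetitions. A selection rule must then identify $z$.

Every separable measurement gives $\chi^2$ divergence at most $(6C_0\eps\eta_w)^2$ between $\sigma_z$ and $I/d$. So the transcript carries at most $n(6C_0\eps\eta_w)^2$ nats about a uniform $z$. Fano's inequality gives
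\[
n=\Omega\!\left(\frac{3^w\min\{\ln M,\ell_w\}}{\eps^2N\log N}\right).\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:marg}]
Let $\rho_P=(I+3\eps P)/d$ with $P$ uniform of weight $k$. By~\eqref{eq:support}, $\E_P(u^P)^2=3^{-k}$ for every $u$.

For an adaptive scheme, consider the transcript under $I/d$. We have $-\ln(1+y)\le-y+y^2$ for $|y|\le1/2$, and $\sum_xm_xu_x^P=0$. By the chain rule, the KL divergence from this transcript to the one under $\rho_P$ is at most $9n\eps^23^{-k}$ on average over $P$. The scheme distinguishes $I/d$ from each $\rho_P$ with error at most $\delta$. Hence $9n\eps^23^{-k}\ge\ln(1/(4\delta))$.

For a nonadaptive scheme we argue as in~\cite{HKP}. Each copy gives $\chi^2$ divergence $9\eps^23^{-k}$ from $I/d$ on average over $P$. So the transcript carries at most $9n\eps^23^{-k}$ nats about $P$. The estimated marginals identify $P$ among $3^k\binom Nk$ possibilities, and Fano's inequality finishes the proof.
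\end{proof}

\subsection{Pauli measurements}\label{sec:pauli}

We place a background state along $v=(1,1,1)/\sqrt3$, where the Pauli directions have too small a fourth moment. A perturbation adapted to this background has an uneven spectrum, which lowers its trace norm. We repair the spectrum with two-qubit terms that add little information.

\begin{proof}[Proof of Theorem~\ref{thm:pauli}]
\emph{A two-qubit block.} Let $X',Y',Z'$ be the Pauli matrices of a rotated frame whose third axis is $v$. Put $a=1/24$ and
\begin{gather*}
D_1=aI+Z'\otimes Z',\qquad\tau_0=\tfrac14\big(I+\tfrac13Z'\otimes Z'\big),\\
D_2=\sqrt{a/2}\,(X'\otimes X'+Y'\otimes Y'),\qquad D_3=\sqrt{a/2}\,(X'\otimes Y'-Y'\otimes X').
\end{gather*}
Then $D_2^2=D_3^2=a(I-Z'\otimes Z')$, so $D_1^2+D_2^2+D_3^2=(1+a)^2I$.

Measure the two qubits in any Pauli bases, and let $s\in\{\pm1\}$ be the product of the outcomes. Each Bloch vector $u_i$ has component $\pm1/\sqrt3$ along $v$, with the sign of its outcome. Its orthogonal component has squared length $2/3$. Hence, whichever bases were used,
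\[
Q_{\tau_0}(u)=1+\frac s9,\qquad\sum_{j=1}^3\Tr[D_j\psi_u]^2=K(s):=\Big(a+\frac s3\Big)^2+\frac{2a}9 .
\]
Here $K(1)=259/1728$ and $K(-1)=163/1728$. Therefore
\[
\theta:=\frac1{(1+a)^2}\cdot\frac12\sum_{s=\pm1}\frac{K(s)}{1+s/9}=\frac{416.475}{3750}<\frac1{9.004}.
\]

\emph{A random sum.} Form $b=\lfloor(N-1)/2\rfloor$ blocks. For $j\in\{1,2,3\}^b$, let $A_j$ be $(1+a)^{-b}\bigotimes_iD_{j_i}$, tensored with $Z$ on each remaining qubit. Let $\tau$ be $\tau_0^{\otimes b}$, tensored with $I/2$ on each remaining qubit. The $A_j$ are traceless and $\sum_jA_j^2=I$.

Let $H=\sum_jz_jA_j$ with uniform signs. Then $\E\Tr H^2=d$. Expanding the fourth power and using $|\Tr[ABAB]|\le\Tr[A^2B^2]$ gives $\E\Tr H^4\le3d$. By H\"older's inequality, $\E\tn{H}\ge d/\sqrt3$. Also $\E\tn{H}^2\le d^2$. By Paley--Zygmund, $\tn{H}\ge d/4$ with probability at least $1/12$.

Put $L=\ln(26\cdot6^N)$. By Hoeffding's inequality, with probability at least $12/13$,
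\[
\Tr[H\psi_u]^2\le2L\sum_j\Tr[A_j\psi_u]^2
\]
for all $6^N$ products $\psi_u$ of Pauli eigenstates. Fix an $H$ with both properties.

\emph{The two states.} Let $H_\pm$ be the positive and negative parts of $H$. Each has trace $\tn{H}/2$. Define
\[
\rho_\pm=\Big(1-\frac\eps2\Big)\tau+\eps\,\frac{H_\pm}{\tn{H}} .
\]
These are states at trace distance $\eps$. They satisfy $Q_{\rho_-}\ge Q_\tau/2$ and $|Q_{\rho_+}(u)-Q_{\rho_-}(u)|\le4\eps|\Tr[H\psi_u]|$.

An adaptive Pauli measurement of one copy is a decision tree. Its leaves correspond bijectively to the $2^N$ assignments of outcomes to qubits, and each has $m_x=2^{-N}$. The block quantities above depend only on these outcomes. So the sum over leaves factorizes:
\[
\chi^2\le32\eps^2\sum_x2^{-N}\frac{\Tr[H\psi_{u_x}]^2}{Q_\tau(u_x)}\le64L\,\theta^b\eps^2=O(3.0006^{-N}\eps^2).
\]
The last step uses $b\ge(N-2)/2$ and $\sqrt{9.004}>3.0006$. The chain rule and $\KL\ge\ln(1/(4\delta))$ finish the proof.
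\end{proof}

\section{Three again: data hiding}\label{sec:hide}

With one copy, each party should choose its measurement according to $\Delta$ and the earlier outcomes. The next lemma shows that one party can always retain a $\sqrt{2/3}$ fraction of the Hilbert--Schmidt norm.

\begin{lemma}\label{lem:party}
Let $\Lambda$ be a real-linear map from the $q\times q$ Hermitian matrices to a Euclidean space. Put $\hs{\Lambda}^2=\sum_i|\Lambda(V_i)|^2$, where $(V_i)$ is an orthonormal basis. Then
\[
\mu:=\sup_{\text{POVMs }\{M_x\}}\sum_x|\Lambda(M_x)|\ge\sqrt{2/3}\;\hs{\Lambda}.
\]
\end{lemma}

\begin{proof}
For $A\succeq0$, let $\phi(A)$ be the supremum of $\sum_x|\Lambda(M_x)|$ over finite decompositions $A=\sum_xM_x$ with $M_x\succeq0$. This function is finite, positively homogeneous and superadditive, hence concave. A supergradient $Y$ at $I$ satisfies $\Tr Y=\phi(I)=\mu$ and $\phi(A)\le\Tr[YA]$. In particular,
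\[
|\Lambda(vv^\dagger)|\le v^\dagger Yv\quad\text{for all }v\in\mathbb C^q .
\]

Work in an eigenbasis $(e_a)$ of $Y$, with eigenvalues $y_a$. Put $\xi_a=\Lambda(e_ae_a^\dagger)$, so that $|\xi_a|\le y_a$. Let $v=\sum_a\omega_ae_a$ with independent uniform phases $\omega_a$. Then $v^\dagger Yv=\mu$. The off-diagonal coordinates of $vv^\dagger$ in the standard orthonormal Hermitian basis are centered and uncorrelated, with variance one. Hence
\[
\mu^2\ge\E|\Lambda(vv^\dagger)|^2=\Big|\sum_a\xi_a\Big|^2+\hs{\Lambda}^2-\sum_a|\xi_a|^2 .
\]
The quantity $\sum_a|\xi_a|^2-|\sum_a\xi_a|^2$ is at most $\sum_ay_a^2$. It also equals $-\sum_{a\ne b}\langle\xi_a,\xi_b\rangle$, so it is at most $\sum_{a\ne b}y_ay_b$. These two bounds add up to $\mu^2$, so one of them is at most $\mu^2/2$. Thus $\hs{\Lambda}^2\le\frac32\mu^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hide}]
For one party, $\locc{\Delta}=\tn{\Delta}\ge\hs{\Delta}$. For $N$ parties, apply Lemma~\ref{lem:party} to $\Lambda(M)=\Tr_1[(M\otimes I)\Delta]$, which has $\hs{\Lambda}=\hs{\Delta}$. The first party measures and announces $x$. The others continue with the operator $\Lambda(M_x)$. By induction,
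\[
\locc{\Delta}\ge(2/3)^{(N-2)/2}\sup_{\{M_x\}}\sum_x\hs{\Lambda(M_x)}\ge(2/3)^{(N-1)/2}\hs{\Delta}.
\]
The bound for qubits follows from~\eqref{eq:norms}.

For tightness, take $H=H_z$ from Lemma~\ref{lem:good} with $w=N$. It is traceless, and
\[
\hs{H}=\sqrt d,\qquad\tn{H}\ge d/C_0,\qquad\sep{H}\le d\,\eta_N .
\]
So $\sep{H}/\hs{H}=O(\sqrt{N\log N}\,(2/3)^{N/2})$ and $\tn{H}/\sep{H}=\Omega(3^{N/2}/\sqrt{N\log N})$. For larger local dimensions, place $H$ on a qubit subspace of each party. Compressing a separable POVM to these subspaces keeps it separable.
\end{proof}

The theorem also determines the largest separable ball around the identity, up to the same factor. For qubits this was known~\cite{GB,AS}. For local dimension $q\ge3$, the radius in~\cite{GB} decays like $(q/(2q-1))^{N/2}$, which is exponentially smaller than the one below.

\begin{corollary}
For any finite local dimensions, $I+A$ is fully separable whenever $A$ is Hermitian and $\hs{A}\le(2/3)^{(N-1)/2}$. If $N\ge N_0$ and all local dimensions are at least two, this radius is optimal up to a factor $O(\sqrt{N\log N})$.
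\end{corollary}

\begin{proof}
By duality it suffices to show $\Tr[W(I+A)]\ge0$ for every $W$ that is nonnegative on product states. Such a $W$ has $\locc{W}=\Tr W$. Theorem~\ref{thm:hide} then gives $\Tr W\ge\hs{A}\hs{W}\ge-\Tr[WA]$.

For optimality, take $W=\eta_NI+H$ on the qubit subspaces and extend it by zero. It is nonnegative on product states. With $A=-tH/\sqrt d$ we have $\hs{A}=t$ and $\Tr[W(I+A)]=\eta_Nd-t\sqrt d$. This is negative once $t>\eta_N\sqrt d$.
\end{proof}

\begin{thebibliography}{ADLY25b}
\small
\bibitem[ABL26]{ABL} O. Akresh, J. Beckey, F. Leditzky. Tight universal bounds on quantum data hiding with multipartite Werner states. arXiv:2609.40332.
\bibitem[ADLY25a]{ADLYa} J. Acharya, A. Dharmavarapu, Y. Liu, N. Yu. Pauli measurements are not optimal for single-copy tomography. STOC 2025.
\bibitem[ADLY25b]{ADLYb} J. Acharya, A. Dharmavarapu, Y. Liu, N. Yu. Pauli measurements are near-optimal for single-qubit tomography. arXiv, July 2025.
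\bibitem[ADLY26]{ADLYc} J. Acharya, A. Dharmavarapu, Y. Liu, N. Yu. Near-optimal mixedness testing with Pauli measurements. arXiv:2608.18839.
\bibitem[AS06]{AS} G. Aubrun, S. Szarek. Tensor products of convex sets and the volume of separable states on $N$ qudits. Phys. Rev. A 73, 2006.
\bibitem[CGZ26]{CGZ} S. Chen, W. Gong, S. Zhou. Instance-optimal high-precision shadow tomography with few-copy measurements: A metrological approach. arXiv:2602.04952.
\bibitem[CHL+23]{CHL} S. Chen, B. Huang, J. Li, A. Liu, M. Sellke. When does adaptivity help for quantum state learning? FOCS 2023.
\bibitem[CW20]{CW} J. Cotler, F. Wilczek. Quantum overlapping tomography. Phys. Rev. Lett. 124, 2020.
\bibitem[dGK24]{dGK} C. de Gois, M. Kleinmann. User-friendly confidence regions for quantum state tomography. Phys. Rev. A 109, 2024.
\bibitem[DP07]{DP} G. M. D'Ariano, P. Perinotti. Optimal data processing for quantum measurements. Phys. Rev. Lett. 98, 2007.
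\bibitem[GB05]{GB} L. Gurvits, H. Barnum. Better bound on the exponent of the radius of the multipartite separable ball. Phys. Rev. A 72, 2005.
\bibitem[GGH+26]{GGH} S. Grewal, M. Gupta, W. He, A. Sen, M. Singhal. Nearly time-optimal pure state tomography with Pauli measurements. arXiv:2601.04444.
\bibitem[HHJ+17]{HHJ} J. Haah, A. Harrow, Z. Ji, X. Wu, N. Yu. Sample-optimal tomography of quantum states. IEEE Trans. Inf. Theory 63, 2017.
\bibitem[HKP20]{HKP} H.-Y. Huang, R. Kueng, J. Preskill. Predicting many properties of a quantum system from very few measurements. Nature Physics 16, 2020.
\bibitem[ILP+23]{ILP} L. Innocenti et al. Shadow tomography on general measurement frames. PRX Quantum 4, 2023.
\bibitem[Kin03]{King} C. King. Maximal $p$-norms of entanglement breaking channels. Quantum Inf. Comput. 3, 2003.
\bibitem[KRT17]{KRT} R. Kueng, H. Rauhut, U. Terstiege. Low rank matrix recovery from rank one measurements. Appl. Comput. Harmon. Anal. 42, 2017.
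\bibitem[Li26]{Li} Z. Li. On optimal quantum data hiding and maximal separable ball. arXiv:2608.06308.
\bibitem[LM19]{LM} G. Lugosi, S. Mendelson. Sub-Gaussian estimators of the mean of a random vector. Ann. Statist. 47, 2019.
\bibitem[LPW18]{LPW} L. Lami, C. Palazuelos, A. Winter. Ultimate data hiding in quantum mechanics and beyond. Commun. Math. Phys. 361, 2018.
\bibitem[LW13]{LW} C. Lancien, A. Winter. Distinguishing multi-partite states by local measurements. Commun. Math. Phys. 323, 2013.
\bibitem[MWW09]{MWW} W. Matthews, S. Wehner, A. Winter. Distinguishability of quantum states under restricted families of measurements with an application to quantum data hiding. Commun. Math. Phys. 291, 2009.
\bibitem[OW16]{OW} R. O'Donnell, J. Wright. Efficient quantum tomography. STOC 2016.
\bibitem[Sio58]{Sion} M. Sion. On general minimax theorems. Pacific J. Math. 8, 1958.
\bibitem[Tsy09]{Tsy} A. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
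\bibitem[Yat85]{Yat} Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. Ann. Statist. 13, 1985.
\bibitem[Yu20]{Yu} N. Yu. Sample efficient tomography via Pauli measurements. arXiv:2009.04610.
\end{thebibliography}

\end{document}
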